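# Hard to beat! Exact limits on improving majority rounds scoring in boxing with monotone rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Baumann and Singleton proposed that each round of a boxing bout should go to the boxer preferred by most judges, and the bout to the boxer who takes most rounds. We ask how far this *majority rounds rule* can be improved in their model. We consider all monotone rules that always name a winner, and measure deterrence by the harmonic mean of the stakes at which a partisan judge would gift a round. With three judges, for any number of rounds and any error rate, majority rounds exactly maximises the product of accuracy and deterrence. Any more accurate rule in this class therefore deters less. The same holds for every odd panel if judges misread at most a quarter of rounds. A counterexample shows that it fails for large panels of very noisy judges, but the product can never be improved by more than a factor of $\pi/2$.

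## 1. Introduction

A boxing judge who wants one fighter to win can award that fighter rounds they did not earn. The judge is restrained by the criticism that a bad scorecard attracts. Whether this restraint is enough depends on how much a gifted round moves the result, and so on the scoring rule.

Baumann and Singleton (2024) model this choice and compare two rules. The current *majority judges rule* finds a winner on each scorecard and then counts scorecards. Their *majority rounds rule* finds a winner in each round and then counts rounds. Their Proposition 1 concerns three-round bouts that the favoured boxer deserved to lose, and states that the second rule raises the critical stake at which a partisan starts to cheat. They study longer bouts numerically.

Many other rules are available. An organiser could add up all the points, give a bonus for unanimous rounds, ignore narrowly decided rounds, or use the scorecards to break ties. All of these are *monotone*: receiving a judge's score never hurts a boxer. This paper compares majority rounds with every monotone rule at once.

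Deterrence alone is easy to achieve, since nobody can manipulate a coin toss, so it must be weighed against accuracy. With three judges and no draws, we show that majority rounds maximises accuracy multiplied by the harmonic mean of the critical stakes. The result is exact for every bout length and error rate, and we identify all the maximisers. It extends to larger odd panels when the error rate is at most $1/4$. We also bound what can be gained outside these conditions, and find the smallest panel that fully deters a partisan in a long bout, up to an additive constant.

The closest work on general rules concerns a jury deciding one question. Chwe (2010) shows that a non-trivial anonymous procedure must be non-monotone if it is to elicit truthful votes from jurors strongly biased in both directions. His optimal procedure penalises large majorities. Kattwinkel and Winter (2024) obtain related non-monotone rules when jurors share a bias. These results explain why our bounds need monotonicity. They do not address the best monotone rule when lying is costly and there are many questions.

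The two orders of aggregation also resemble the premise-based and conclusion-based procedures, whose accuracy with sincere voters is compared by Bovens and Rabinowicz (2006). Mathematically, our main result is a sharp inequality between a rule's correlation with the truth and its total influence. Häggström, Kalai and Mossel (2006) study a related distinction between a voter's influence and their correlation with the outcome. We use standard tools: the Margulis–Russo formula, the noise stability of majority (both in O'Donnell, 2014), and an interpolation formula for covariances (see Chatterjee, 2014). To our knowledge, the inequality itself is new.

Section 2 sets out the model, and Section 3 states and discusses the results. The Appendix contains the full proofs.

## 2. The Model

We use the signals and preferences of Baumann and Singleton. There are $N\ge1$ rounds and $k=2n+1\ge3$ judges. Write $+1$ for Blue and $-1$ for Red. The true round results $\tau_t\in\{\pm1\}$ are independent and uniform. Judge $j$ sees $x_{t,j}$, which differs from $\tau_t$ with probability $\alpha\in(0,\frac12)$, independently across rounds and judges. Put
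$$\rho=1-2\alpha,\qquad u=\rho^2,\qquad r=\lfloor N/2\rfloor,\qquad b_i=\binom{2i}{i}4^{-i}.$$

Each judge suffers a backlash equal to the fraction of rounds they score incorrectly. A partisan also receives a stake $S$ if their favoured boxer wins. A judge scores *fairly* by reporting their signals. Any one judge may be partisan, for either boxer, and the others score fairly.

A *rule* is a function $f:\{\pm1\}^{N\times k}\to[-1,1]$ of the scorecards. Blue wins with probability $(1+f)/2$, and otherwise Red wins. The rule is *monotone* if $f$ is non-decreasing in every score. It may depend on $\alpha$ and may treat judges, rounds or boxers unequally. This definition covers draws that are valued as half a win. Draws that are worthless to a partisan, as in Baumann and Singleton, are treated in Proposition 2.

Let $w(\tau)=\operatorname{sgn}\sum_t\tau_t$ be the deserved result, with $\operatorname{sgn}0=0$. The **accuracy** of a rule is
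$$A(f)=\mathbb E[f(x)\,w(\tau)].$$
This is the probability, under fair scoring, that a deserving boxer wins, less the probability that one is robbed.

Suppose judge $j$ has seen their $N$ signals and considers gifting round $t$ to the boxer they saw lose it. This raises expected backlash by $\rho/N$. If it raises that boxer's chance of victory by $g$, a partisan for that boxer prefers the gift to fair scoring when $S$ exceeds the critical stake $\hat S=\rho/(Ng)$, which may be infinite.

The **deterrence** $\bar S(f)$ of a non-constant monotone rule is the harmonic mean of $\hat S$ over judges, rounds and information sets. Thus
$$\bar S(f)=\frac{\rho}{I(f)},\qquad I(f)=\frac1k\sum_{t,j}\mathbb E[D_{t,j}f(x)],$$
where $D_{t,j}f$ is half the change in $f$ when score $(t,j)$ moves from $-1$ to $+1$. If $S>\bar S(f)$, some partisan cheats at some information set.

Let $y_t=\sum_jx_{t,j}$ be the margin in round $t$, and $m_t=\operatorname{sgn}y_t$ its winner. The majority rounds rule is $f^*=\operatorname{sgn}\sum_tm_t$. Write $A^*$ and $\bar S^*$ for its accuracy and deterrence. We will see that
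$$\bar S^*=\frac{\rho}{q_0Nb_r},\qquad q_0=b_n(1-u)^n,\tag{1}$$
where $q_0$ is the probability that the other judges are evenly split in a round.

## 3. Analysis, Results, and Discussion

Majority rounds discards information, since a unanimous round is better evidence than a split one. A rule can gain accuracy by using this evidence, but a judge then has influence even when their colleagues agree. Our main result says that the proportional loss in deterrence outweighs the gain.

**Proposition 1.** *Let $N\ge1$. Suppose that either $k=3$ and $\alpha\in(0,\frac12)$, or $k\ge5$ is odd and $\alpha\le\frac14$. Then every non-constant monotone rule satisfies*
$$A(f)\,\bar S(f)\le A^*\bar S^*.\tag{2}$$
*Equality holds if and only if $f$ depends only on the round winners $m$ and is constant on each of the sets $\{\sum_tm_t>0\}$ and $\{\sum_tm_t<0\}$.*

*Sketch of Proof:* We may assume that $f$ depends only on the round margins. Its total influence $I(f)$ is then a weighted sum of its non-negative increments. We split accuracy into a part due to who won each round and a part due to the sizes of the margins. A covariance formula expresses both parts in terms of the same increments.

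Increments that change a round's winner yield at most as much accuracy per unit of influence as they do under majority rounds. The remaining increments, taken together, yield strictly less. With three judges and odd $N$, one exceptional family of increments must first be bounded by its neighbours. Appendix A gives the full proof. ∎

A rule attaining equality in (2) can match the accuracy $A^*$ only if it agrees with majority rounds whenever the rounds are not tied. Under the conditions of Proposition 1, every other monotone rule with accuracy at least $A^*$ therefore has $\bar S<\bar S^*$. In particular, for some round and information set, it tempts a partisan to make a gift that majority rounds would deter.

The bound is also attained at every lower positive accuracy, by mixing majority rounds with a coin toss. Proposition 1 thus gives the exact frontier between accuracy and deterrence up to $A^*$.

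Table 1 evaluates (1) for the formats considered by Baumann and Singleton.

| Format | Rounds | Judges | $\bar S^*$ at $\alpha=0.1$ | $\bar S^*$ at $\alpha=0.2$ |
|---|---|---|---|---|
| Men's professional | 12 | 3 | 1.64 | 0.69 |
| Women's professional | 10 | 3 | 1.81 | 0.76 |
| Olympic | 3 or 4 | 5 | 10.97 | 2.60 |

*Table 1: Greatest deterrence of a monotone rule that always names a winner and is at least as accurate as majority rounds.*

Their benchmark stake is $S=0.8$. In their noisier parametrisation, $\alpha=0.2$, no such rule keeps every partisan with this stake honest in a professional bout.

We next bound the possible gain in all remaining cases. A *rule with draws* specifies winning probabilities $\phi_B$ and $\phi_R$ with $\phi_B+\phi_R\le1$, and a draw pays a partisan nothing. It is monotone if $\phi_B$ and $-\phi_R$ are non-decreasing. Its accuracy is $\mathbb E[(\phi_B-\phi_R)w]$, and $\bar S$ is again the harmonic mean of its critical stakes. Declaring tied bouts drawn under majority rounds changes neither $A^*$ nor $\bar S^*$.

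**Proposition 2.** *Let $k\ge3$ be odd, $N\ge1$ and $\alpha\in(0,\frac12)$.*

*(a) Every non-constant monotone rule has $A\bar S\le\frac\pi2A^*\bar S^*$. For each $\alpha$, once $k$ is large enough, the conclusions of Proposition 1 hold for all $N$.*

*(b) Every non-constant monotone rule with draws has $A\bar S\le\frac{9\pi}8A^*\bar S^*$. This factor cannot be replaced by $1$.*

Some restriction on $k$ and $\alpha$ in Proposition 1 is necessary. On a large panel of noisy judges, a one-vote margin is such weak evidence that it is better ignored.

**Proposition 3.** *For every sufficiently large odd $k$, there is an $\alpha<\frac12$ such that, for all sufficiently large $N$, some monotone rule has both $A>A^*$ and $\bar S>\bar S^*$.*

So far we have considered the gift of one round. Say that a rule *fully deters* $S$ if every judge with that stake, in either boxer, finds fair scoring optimal among all scorecards at every information set.

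**Proposition 4.** *Fix $\alpha\in(0,\frac12)$, $S>0$ and $a_0\in(0,1)$. As $N\to\infty$, the smallest odd panel for which some monotone rule, with or without draws, has accuracy at least $a_0$ and fully deters $S$ has size*
$$\frac{\ln N-\ln\ln N}{-\ln\big(4\alpha(1-\alpha)\big)}+O(1).$$
*Majority rounds meets both requirements with at most $O(1)$ additional judges.*

These results concern the incentive to depart from fair scoring. They do not rank rules by the damage done by a judge whose stake is too large to deter.

# Appendix

## Appendix A. Full proof of Proposition 1

### A.1 Round margins

Average $f$ over independent permutations of the judges in each round. This preserves monotonicity, $A$ and $I$. We may therefore assume that $f$ is a non-decreasing function of $y=(y_1,\dots,y_N)$. For even $e$ with $|e|\le2n$, define
$$D_t^ef(y_{-t})=\tfrac12\big[f(y_{-t},e+1)-f(y_{-t},e-1)\big]\ge0,\qquad \Delta_e=\sum_t\mathbb E\,D_t^ef.$$
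As a function of $y_t$ alone,
$$f=\text{constant}+\sum_eD_t^ef\cdot\operatorname{sgn}(y_t-e).\tag{A.1}$$

Put $\beta=\operatorname{artanh}\rho$. The probability that $2n$ given judges have margin $e$ in a round is
$$q_e=\binom{2n}{n+e/2}4^{-n}(1-\rho^2)^n\cosh(e\beta),\qquad\text{and}\qquad I(f)=\sum_eq_e\Delta_e.$$
Bayes' rule gives $\mathbb E[\tau_t\mid y_t]=c(y_t)$, where $c(y)=\tanh(\beta y)$. Define
$$p_e=\Pr(|y_t|>|e|),\qquad \gamma_e=\mathbb E[\tau_t\operatorname{sgn}(y_t-e)]=\mathbb E\big[c(|y_t|)\mathbf 1_{|y_t|>|e|}\big],\qquad\gamma=\gamma_0.$$
Since $c$ is increasing and bounded by $1$, we have $\gamma p_e\le\gamma_e\le p_e$.

**Lemma 1.** *For $e\ne0$,*
$$\frac{\gamma_e}{q_e}\le\psi\,\frac{\gamma}{q_0},\qquad\text{where }\psi=\frac{(3+u)(1-u)}{(3-u)(1+u)}<1.$$

*Proof.* Given $\tau_t$, the signals are independent with mean $\rho\tau_t$. Differentiating one signal at a time gives $d\gamma_e/d\rho=kq_e$, and $\gamma_e=0$ at $\rho=0$. Let $\sigma$ have density proportional to $(1-\sigma^2)^n$ on $[0,\rho]$, and put $\zeta=\operatorname{artanh}\sigma\le\beta$. Integrating gives
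$$\frac{\gamma_e/q_e}{\gamma/q_0}=\mathbb E\,\frac{\cosh(e\zeta)}{\cosh(e\beta)}.\tag{A.2}$$
The integrand is non-increasing in $|e|$, so it suffices to treat $e=2$.

The function $\cosh2\zeta=(1+\sigma^2)/(1-\sigma^2)$ increases with $\sigma$. Raising $n$ multiplies the density by a decreasing function, so the mean is largest at $n=1$. There it equals $(3+u)/(3-u)$. Finally, $\cosh2\beta=(1+u)/(1-u)$. ∎

### A.2 Pivotal rounds

Let $W(z)$ be the mean of $w$ when its $N$ arguments are independent signs with means $z_t$. It is multilinear, and $\partial W/\partial z_t=P(z_{-t})$, where
$$P(z_{-t})=\mathbb E\,\chi(Y),\qquad\chi(Y)=\mathbf 1_{Y=0}+\tfrac12\mathbf 1_{|Y|=1},$$
and $Y$ is the sum of the other $N-1$ signs.

For $v\in[0,1]$, let $P_d(v)$ be the value of $P$ when all means are $\pm v$ and one sign outnumbers the other by $d$. Call the pattern *balanced* if $d\le1$, and write $H(v)$ for the value at a balanced pattern.

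**Lemma 2.** *$P_{d+2}(v)\le P_d(v)$. Consequently, $P(z)\le H(v)$ whenever all $|z_i|\le v$.*

*Proof.* Changing one mean from $-v$ to $v$ gives
$$P_{d+2}-P_d=v\,\mathbb E[\chi(Z+1)-\chi(Z-1)],\qquad Z=Z_0+Z_1.$$
Here $Z_0$ sums pairs of signs with opposite means, and $Z_1$ sums $d+1$ signs with mean $v$. The bracket is odd in $Z$ and non-positive for $Z>0$. For $j>0$,
$$\Pr(Z=j)-\Pr(Z=-j)=\sum_{i>0}\big[\Pr(Z_1=i)-\Pr(Z_1=-i)\big]\big[\Pr(Z_0=j-i)-\Pr(Z_0=j+i)\big].$$
The first factor is non-negative because $v\ge0$. The second is non-negative because $Z_0$ is symmetric and, as a sum of independent signs, log-concave on its lattice. This proves the first claim. The second follows because a multilinear function on a box is maximised at a vertex. ∎

By Fourier inversion, $H(v)$ is the average over $\omega\in[0,2\pi]$ of $(\cos^2\omega+v^2\sin^2\omega)^r$ if $N=2r+1$. If $N=2r$, it is the average of $\cos^2\omega\,(\cos^2\omega+v^2\sin^2\omega)^{r-1}$. The average of $\cos^{2(r-i)}\omega\sin^{2i}\omega$ is $b_ib_{r-i}/\binom ri$. Hence
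$$H(v)=b_r\sum_{i=0}^r h_iv^{2i},\qquad h_i=b_i\ell_i,\qquad
\ell_i=\begin{cases}b_{r-i}/b_r,&N\text{ odd},\\[2pt] (r-i)b_{r-i}/(rb_r),&N\text{ even}.\end{cases}\tag{A.3}$$
Set $\ell_i=h_i=0$ for $i>r$. Note that $H$ is non-decreasing and $H(0)=b_r$.

Since $b_{i+1}/b_i=(2i+1)/(2i+2)$, the sequence $b_i$ is decreasing and log-convex, while $ib_i$ is increasing. For odd $N$, therefore, $\ell_i\ge1$ when $i\le r$. For even $N$, $\ell_i$ is non-increasing from $\ell_0=1$.

### A.3 The two parts of accuracy

**Lemma 3.** *Let $z_1,\dots,z_N$ be independent, with finitely many values in $[-1,1]$. For any function $F(z)$,*
$$\operatorname{Cov}(F,W)=\sum_t\mathbb E\Big[\operatorname{Cov}_t(F,z_t)\int_0^1P\big(\lambda z_{-t}+(1-\lambda)\mathbb Ez_{-t}\big)\,d\lambda\Big],$$
*where $\operatorname{Cov}_t$ is the covariance over $z_t$ with the other coordinates fixed.*

*Proof.* By multilinearity, $\mathbb EW(z)=W(\mathbb Ez)$. Integrating along the segment from $\mathbb Ez$ to $z$ gives
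$$W(z)-\mathbb EW=\sum_t(z_t-\mathbb Ez_t)\int_0^1P\big(\lambda z_{-t}+(1-\lambda)\mathbb Ez_{-t}\big)\,d\lambda.$$
Multiply by $F$ and take expectations, first over $z_t$ in term $t$. ∎

Put $z_t=c(y_t)$, so that $A(f)=\mathbb E[fW(z)]$. The signs $m_t$ are uniform and independent of the sizes $|y_t|$, and $\mathbb E[z\mid m]=\gamma m$. With $F(m)=\mathbb E[f\mid m]$,
$$A(f)=A_1+A_2,\qquad A_1=\mathbb E[F(m)W(\gamma m)],\qquad A_2=\mathbb E\operatorname{Cov}(f,W\mid m).$$

Half the increment of $F$ in coordinate $t$ is $D_tF=\sum_ep_e\,\mathbb E[D_t^ef\mid m_{-t}]\ge0$. Since $W(0)=0$, Lemmas 3 and 2 give
$$A_1=\sum_t\mathbb E\Big[D_tF\int_0^\gamma P(vm_{-t})\,dv\Big]\le K\sum_ep_e\Delta_e,\qquad K=\int_0^\gamma H(v)\,dv.\tag{A.4}$$

For majority rounds, $A_2=0$, $\Delta_0=Nb_r$, and all other $\Delta_e$ vanish. Moreover, $D_tF=0$ unless $m_{-t}$ is balanced, so (A.4) is an equality. Thus
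$$A^*=KNb_r,\qquad I(f^*)=q_0Nb_r.\tag{A.5}$$
This proves (1), and shows that (2) is equivalent to $A(f)\le KI(f)/q_0$.

For $A_2$, apply Lemma 3 conditionally on $m$ and use (A.1). Given $m_t$, the covariance of $\operatorname{sgn}(y_t-e)$ and $z_t$ is $2(\gamma_e-\gamma p_e)$ if $em_t>0$, and zero otherwise. Averaging over $m_t$ yields
$$A_2=\sum_{e\ne0}(\gamma_e-\gamma p_e)\sum_t\mathbb E\big[D_t^ef\cdot Q(y_{-t})\big],\tag{A.6}$$
where
$$Q(y_{-t})=\int_0^1P\Big(\big(m_i[\lambda c(|y_i|)+(1-\lambda)\gamma]\big)_{i\ne t}\Big)\,d\lambda.$$

Call $B$ *admissible* if $A_2\le B\sum_{e\ne0}(\gamma_e-\gamma p_e)\Delta_e$ for every non-decreasing $f$. For such a number,
$$A(f)\le K\Delta_0+\sum_{e\ne0}\big[Kp_e+B(\gamma_e-\gamma p_e)\big]\Delta_e.\tag{A.7}$$
To prove (2), it suffices to find an admissible $B$ with
$$Kp_e+B(\gamma_e-\gamma p_e)<Kq_e/q_0\quad\text{for all }e\ne0.\tag{A.8}$$

### A.4 General panels

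Let $J=\int_0^1H(v)\,dv$. For odd $N$, the next lemma is the familiar arcsine lower bound on the noise stability of majority.

**Lemma 4.** *$K\ge\frac2\pi J\arcsin\gamma$.*

*Proof.* The calculation behind (A.5) shows that $\mathbb E[w(m)W(\gamma m)]=Nb_r\int_0^\gamma H$ for every $\gamma\in[0,1]$. Taking $\gamma=1$ gives $Nb_rJ=\Pr(w\ne0)$. By (A.3),
$$\int_0^\gamma H-\frac2\pi J\arcsin\gamma=\sum_{i\ge0}\Big(b_r\ell_i-\frac{2J}\pi\Big)\frac{b_i\gamma^{2i+1}}{2i+1}.$$
This series vanishes at $\gamma=1$.

Its coefficients are non-negative up to some index $i_0$ and negative afterwards. For even $N$, this holds because $\ell_i$ decreases to zero. For odd $N$, Wallis' inequality $Nb_r^2\ge2/\pi$ gives $b_r\ell_i\ge b_r\ge2J/\pi$ for $i\le r$, and $\ell_i=0$ afterwards. The series is therefore at least $\gamma^{2i_0+1}$ times its value at $1$, which is zero. ∎

By Lemma 2 and $c\le1$, we have $Q\le(J-K)/(1-\gamma)$. Take this number as $B$. It is admissible by (A.6), and $B\gamma\ge K$ because $H$ is non-decreasing. Using $p_e\ge\gamma_e$,
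$$Kp_e+B(\gamma_e-\gamma p_e)\le B\gamma_e-(B\gamma-K)\gamma_e=J\gamma_e.\tag{A.9}$$
Lemmas 1 and 4 give, for $e\ne0$,
$$J\gamma_e\le\eta\,\frac{Kq_e}{q_0},\qquad\eta=\frac\pi2\cdot\frac{\gamma}{\arcsin\gamma}\cdot\psi.\tag{A.10}$$
So (A.8) holds whenever $\eta<1$.

Suppose $k\ge5$ and $\alpha\le\frac14$. The function $\psi$ decreases with $u$, so $\psi\le39/55<1/1.41$. By Condorcet's jury theorem, $\gamma$ increases with $k$ and $\rho$. It is therefore at least $203/256$, its value at $k=5$ and $\rho=\frac12$. Hence
$$\frac{\arcsin\gamma}\gamma\ge1+\frac{\gamma^2}6+\frac{3\gamma^4}{40}>1.13.$$
Since $1.41\times1.13>\pi/2$, we have $\eta<1$.

### A.5 Three judges

Now let $k=3$, and write $p=p_2$ and $\bar c=c(3)$. We have $c(1)=\rho$ and
$$p=\frac{1+3u}4,\quad q_0=\frac{1-u}2,\quad q_2=\frac{1+u}4,\quad\gamma=\frac{\rho(3-u)}2,\quad \bar c-\gamma=\frac{3\rho(1-u)^2}{2(1+3u)}.$$
Since $\gamma_2=p\bar c$, condition (A.8) becomes $B<\Lambda K/\gamma$, where
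$$\Lambda=\frac{(1-u/3)(1+3u^2)}{(1-u)^3}\ge\Big(1+\frac{2u}3\Big)(1+2u)\ge1+\frac{8u}3.$$
By (A.3), $K/\gamma\ge b_r(1+h_1\gamma^2/3)$. It therefore suffices to find an admissible $B$ with
$$B/b_r<\Lambda\,(1+h_1\gamma^2/3).\tag{A.11}$$

**A scalar bound.** Let $\langle\cdot\rangle$ denote the average over $v\in[\gamma,\bar c]$, and put
$$U(v)=1+\frac12\sum_{i\ge1}v^{2i}=\frac12\Big(1+\frac1{1-v^2}\Big).$$
We have $\operatorname{artanh}\bar c=3\beta$. The factorisations $1\pm\gamma=(1\pm\rho)^2(2\mp\rho)/2$ give $\operatorname{artanh}\gamma=2\beta-\operatorname{artanh}(\rho/2)$. The power series of $\operatorname{artanh}\rho+\operatorname{artanh}(\rho/2)$ has first coefficient $3/2$ and all later coefficients at most $3/8$. Hence
$$\Big\langle\frac1{1-v^2}\Big\rangle=\frac{\operatorname{artanh}\rho+\operatorname{artanh}(\rho/2)}{\bar c-\gamma}\le\frac{(1-3u/4)(1+3u)}{(1-u)^3},$$
and so
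$$\Lambda-\langle U\rangle\ge\frac{u/24+21u^2/8-u^3/2}{(1-u)^3}>2u^2.\tag{A.12}$$

**Even $N$, and $N=1$.** By Lemma 2, $Q\le\langle H\rangle$, so $B=\langle H\rangle$ is admissible. In these cases $h_i\le b_i\le\frac12$ for $i\ge1$. Hence $B/b_r\le\langle U\rangle<\Lambda$, which proves (A.11).

**Odd $N\ge3$.** Here we need a smaller $B$. Take a balanced pattern of means $\pm v$, and multiply one mean by $\theta\in[-1,1]$. Call the resulting value of $P$ by $H_\theta(v)$. It is linear in $\theta$, and at $\theta=0$ it is given by the Fourier integral for even $N$. Thus
$$H_\theta(v)=b_r\sum_{i=0}^r\Big(1-(1-\theta)\frac ir\Big)h_iv^{2i}.$$
This is non-decreasing in $\theta$, with $H_1=P_0$ and $H_{-1}=P_2$.

*Step 1: a better bound on $Q$ away from corners.* Call $y_{-t}$ a *corner* if all its rounds are unanimous and exactly half went to each boxer. At a corner, $Q=B_1:=\langle H\rangle$.

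In the integrand of $Q$, a unanimous round has mean of size $v=\lambda\bar c+(1-\lambda)\gamma$. A split round has mean of size $v'=\lambda\rho+(1-\lambda)\gamma\le v$. These satisfy $pv+(1-p)v'=\gamma$.

Suppose $y_{-t}$ is not a corner. If all its rounds are unanimous, Lemma 2 bounds the integrand by $P_2(v)\le H_{v'/v}(v)$. Otherwise, fix one split round. By multilinearity, we can move every other mean to $v$ or $-v$ without decreasing $P$. The remaining mean is a mixture of $v$ and $-v$ with weights $(1\pm v'/v)/2$. At most one of the two resulting patterns is balanced, so the integrand is at most
$$\frac{1+v'/v}2P_0(v)+\frac{1-v'/v}2P_2(v)=H_{v'/v}(v).$$
Thus $Q\le B_0:=\langle H_{v'/v}(v)\rangle\le B_1$ away from corners.

*Step 2: corners carry at most a fraction $p$ of the increments.* Put $\Delta=\Delta_2+\Delta_{-2}$. This is a weighted sum over *edges*, meaning pairs of margin vectors with the same signs $m$ that differ in one round. The weight of an edge is the probability of its other $N-1$ margins. Let $C$ be the contribution of the edges whose other margins form a corner. We claim that $C\le p\Delta$.

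A corner edge in round $t$ with $e=2$ has $\sum_im_i=1$ and $m_t=1$. For each such $m$, fix a round $t'$ with $m_{t'}=-1$. Display only the margins in rounds $t$ and $t'$, with every other margin equal to $3m_i$. Since $f(3,-3)\le f(3,-1)$,
$$f(3,-3)-f(1,-3)\le\big[f(3,-1)-f(1,-1)\big]+\big[f(1,-1)-f(1,-3)\big].$$
Each edge on the right has exactly one split round among its other margins. It is therefore not a corner edge, and its weight is $(1-p)/p$ times that of the edge on the left. Each also determines $m$ and $t$, so none is used twice.

The case $e=-2$ is symmetric and uses the disjoint sign patterns with $\sum_im_i=-1$. Summing gives $(1-p)C/p\le\Delta-C$, which proves the claim.

Steps 1 and 2 show that
$$\sum_{e=\pm2}\sum_t\mathbb E[D_t^ef\cdot Q]\le B_0\Delta+(B_1-B_0)C\le\big(pB_1+(1-p)B_0\big)\Delta.$$
By linearity in $\theta$, the number $B=pB_1+(1-p)B_0=\langle H_{\gamma/v}(v)\rangle$ is admissible.

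*Step 3: a bound on $H_\theta$.* We claim that, for $\theta\in[\frac12,1]$,
$$H_\theta(v)/b_r\le U(v)+(\theta-\tfrac12)h_1v^2.\tag{A.13}$$
Both sides are linear in $\theta$, so we check the endpoints. Log-convexity of $b_i$ gives $h_i\le h_1=r/(2r-1)$ for $1\le i\le r-1$, and $h_r=1$.

At $\theta=\frac12$, every non-constant coefficient $(1-i/(2r))h_i$ is thus at most $\frac12$, as required. At $\theta=1$, write $\xi=v^2$. Then
$$\frac{H(v)}{b_r}-U(v)\le(r-1)\Big(h_1-\frac12\Big)\xi+\frac{\xi^r(1-\xi)}2\le\frac{(r-1)\xi+\xi}{2(2r-1)}=\frac{h_1\xi}2.$$
Here we used $\xi^{r-1}(1-\xi)\le1/(2r-1)$. This is clear for $r=1$. For $r\ge2$, the maximum of the left side is $r^{-1}(1-1/r)^{r-1}\le1/(2r)$.

*Step 4: conclusion.* Let $\delta=(\bar c-\gamma)/\gamma$. Then
$$1-\delta=\frac{14u-6u^2}{3+8u-3u^2}\in\Big[0,\frac{14u}3\Big].$$
In particular, $\gamma/v\in[\frac12,1]$ for $v\in[\gamma,\bar c]$, so (A.13) applies with $\theta=\gamma/v$. Also,
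$$\Big\langle\gamma v-\frac{v^2}2\Big\rangle=\frac{\gamma^2}3\Big(1+\frac{1-\delta^2}2\Big)\le\frac{\gamma^2}3\Big(1+\frac{14u}3\Big)\le\frac{\gamma^2}3(\Lambda+2u).$$
Using $h_1\le1$, $\gamma^2\le9u/4$ and (A.12), we obtain
$$\frac B{b_r}\le\langle U\rangle+\frac32u^2+\Lambda\frac{h_1\gamma^2}3<\Lambda\Big(1+\frac{h_1\gamma^2}3\Big).$$
This is (A.11), and completes the proof of (2).

### A.6 Equality

Since (A.8) is strict, equality in (2) forces $\Delta_e=0$ for every $e\ne0$. The increments of the averaged rule are averages of non-negative increments of the original rule. The original rule therefore changes only when a round winner changes, so $f=F(m)$.

Equality must also hold in (A.4). For $d\ge2$, the polynomials $P_d\le H$ differ at $v=1$, so $\int_0^\gamma P_d<K$. Hence $D_tF=0$ whenever $m_{-t}$ is unbalanced. This says exactly that $F$ is constant on $\{\sum_tm_t>0\}$ and on $\{\sum_tm_t<0\}$.

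Conversely, such a rule has $A_2=0$, has $\Delta_e=0$ for $e\ne0$, and gives equality in (A.4). It thus gives equality in (2). If its two constant values are $F_+$ and $F_-$, its accuracy is $(F_+-F_-)A^*/2$, because $W(\gamma m)=0$ when the rounds are tied. ∎

## Appendix B. Proof of Proposition 2

**(a)** Equations (A.7), (A.9) and (A.10) hold for all parameters. They give $A(f)\le\max(1,\eta)KI(f)/q_0$, and $\eta<\pi/2$. For fixed $\alpha$, as $k\to\infty$, we have $\gamma\to1$ and $\eta\to\psi<1$. Since $\eta$ does not depend on $N$, condition (A.8) then holds for all $N$.

**(b)** Given a monotone rule with draws, set $f^B=2\phi_B-1$ and $f^R=1-2\phi_R$. Both are monotone rules, and $A=\frac12[A(f^B)+A(f^R)]$. As before, we may average over permutations of the judges in each round.

A judge can gift Blue only a round that they saw Red win. Given that signal, the other judges have margin $e$ with probability
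$$q_e^-=q_e\,\frac{\cosh((e-1)\beta)}{\cosh\beta\,\cosh(e\beta)}.$$
It follows that
$$\frac\rho{\bar S}=\frac12\sum_e\big[q_e^-\Delta_e(f^B)+q_{-e}^-\Delta_e(f^R)\big].\tag{B.1}$$
As $q_0^-=q_0$, majority rounds with drawn ties has the deterrence stated in (1).

Since $|e-1|\ge1$, the ratio $\cosh\beta/\cosh((e-1)\beta)$ is non-increasing in $\beta$. In the notation of (A.2),
$$\frac{\gamma_e/q_e^-}{\gamma/q_0}=\mathbb E\,\frac{\cosh(e\zeta)\cosh\beta}{\cosh((e-1)\beta)}\le\mathbb E\,\frac{\cosh(e\zeta)\cosh\zeta}{\cosh((e-1)\zeta)}\le\mathbb E[\exp(\zeta)\cosh\zeta]=\mathbb E\,\frac1{1-\sigma}.$$
The last mean is at most its value at $n=1$ and $\rho=1$, which is $9/4$.

Lemma 4 gives $J\le\pi K/(2\gamma)$. By (A.7) and (A.9),
$$A(f^B)\le\frac{\pi K}{2\gamma}\sum_e\gamma_e\Delta_e(f^B)\le\frac{9\pi}8\cdot\frac K{q_0}\sum_eq_e^-\Delta_e(f^B).$$
The same holds for $f^R$ with $q_{-e}^-$, because $\gamma_e=\gamma_{-e}$. Averaging and using (B.1) proves the bound.

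For the last claim, take $N=1$ and $k=3$, and declare a draw unless the judges are unanimous. Then $A=\rho(3+u)/4$ and $\rho/\bar S=(1-u)/4$. Hence $A\bar S=\frac{3+u}{3-u}A^*\bar S^*>A^*\bar S^*$. ∎

## Appendix C. Proof of Proposition 3

For $e\in\{0,2\}$, let $M_e=\sum_tm_t\mathbf 1_{|y_t|>e}$ and $f_e=\operatorname{sgn}M_e$. Thus $f_0=f^*$, while $f_2$ ignores rounds decided by one vote. Both rules are monotone.

Each summand of $M_e$ has variance $p_e$ and correlation $\kappa_e=\gamma_e/\sqrt{p_e}$ with $\tau_t$. The central limit theorem and Sheppard's formula give $A(f_e)\to\frac2\pi\arcsin\kappa_e$ as $N\to\infty$.

Let $Y$ be the sum of $N-1$ of the summands. Direct calculation gives $I(f_e)=Nq_e\mathbb E\chi(Y)$ and $\mathbb E|M_e|=Np_e\mathbb E\chi(Y)$. Since $\mathbb E|M_e|\sim\sqrt{2Np_e/\pi}$,
$$\sqrt N\,\frac{A(f_e)}{I(f_e)}\longrightarrow\sqrt{\frac2\pi}\cdot\frac{\gamma_e}{q_e}\cdot\frac{\arcsin\kappa_e}{\kappa_e}.\tag{C.1}$$

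Now fix $k$ and let $\rho\to0$. At $\rho=0$, we have $q_0=b_n$, $q_2=nb_n/(n+1)$ and $p_2=1-2b_{n+1}$. Using $d\gamma_e/d\rho=kq_e$,
$$\kappa_2^2-\kappa_0^2=\Theta_k\rho^2+O(\rho^4),\qquad\Theta_k=k^2b_n^2\Big(\frac{n^2}{(n+1)^2(1-2b_{n+1})}-1\Big).$$
By (A.2), $(\gamma_2/q_2)/(\gamma/q_0)=1-\frac43\rho^2+O(\rho^4)$. The ratio of the limit (C.1) for $e=2$ to that for $e=0$ is therefore
$$1+\frac{\Theta_k-8}6\rho^2+O(\rho^4).$$

Since $b_n\sim(\pi n)^{-1/2}$, we have $\Theta_k\to\infty$. Choose any $k$ with $\Theta_k>8$, then $\rho$ small enough, then $N$ large enough. The rule $f_2$ has both higher accuracy and a higher ratio $A/I$ than $f^*$. Multiplying $f_2$ by a constant slightly greater than $A^*/A(f_2)$ gives the required rule. ∎

## Appendix D. Proof of Proposition 4

Constants below depend only on $\alpha$, $S$ and $a_0$.

**Necessity.** If a rule fully deters $S$, every critical stake is at least $S$, so $\bar S\ge S$. Proposition 2, equation (1) and $A^*\le1$ give
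$$a_0S\le\frac{9\pi}8\cdot\frac\rho{q_0Nb_r}.$$
Since $Nb_r\sim\sqrt{2N/\pi}$, this requires $q_0\le C_1/\sqrt N$.

**Sufficiency.** Under majority rounds, fix one judge's signals and any scorecard of theirs. The round winners are conditionally independent. In each round, the other judges tie with probability $q_0\le\frac12$, and the sign of their margin has conditional mean at most $\rho(1-q_0)$ in absolute value. Each round winner thus has mean at most $v_0=(1+\rho)/2$ in absolute value.

By Lemma 2, changing one score moves a boxer's chance of victory by at most $2q_0H(v_0)$, whether ties are drawn or settled by a coin. The Fourier formulas in Section A.2 give
$$H(v_0)\le\frac1{2\pi}\int_0^{2\pi}\exp\Big(-\frac{N-2}2(1-v_0^2)\sin^2\omega\Big)\,d\omega=O(N^{-1/2}).$$
A scorecard that departs from the judge's signals in $d$ rounds therefore gains at most $2dSq_0H(v_0)$ and costs $d\rho/N$. Majority rounds thus fully deters $S$ whenever $q_0\le C_2/\sqrt N$, for some $C_2>0$.

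**Panel size.** Since $q_0=b_n(4\alpha(1-\alpha))^n$,
$$-\ln q_0=-n\ln\big(4\alpha(1-\alpha)\big)+\tfrac12\ln n+O(1).$$
Both conditions on $q_0$ are therefore first met at a panel $k=2n+1$ of the size stated in the proposition.

Along these panels $\gamma\to1$. By (A.5) and Lemma 4, $A^*\ge\frac2\pi\Pr(w\ne0)\arcsin\gamma\to1$. Majority rounds therefore also meets the accuracy requirement for large $N$. ∎
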